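# Global Stability of Random ReLU Networks up to Spectral Radius √2 and Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the global stability threshold of a large recurrent ReLU network with Gaussian weights. Mean-field calculations place the threshold at spectral radius $\sqrt2$, the gain of He initialization, but they concern typical initial states and finite horizons. We prove that this threshold is exact in the worst case. Below it, with high probability, any two trajectories with a common input converge exponentially. This holds simultaneously for all initial states and all input sequences, with constants independent of the width. The input dimension can be a small fixed fraction of the width. Above the threshold, every trajectory that survives a fixed number of steps diverges, whatever the input. The proof turns the sign-pattern description of the ReLU graph into a dissipation inequality, which shows that a trajectory can rarely visit a destabilizing pattern. The reuse of one weight matrix is handled by a multi-column version of Gordon's comparison theorem. The convergence bound extends to leaky ReLU and to arbitrary weight-sharing schedules. We also obtain the exact well-posedness threshold for random ReLU equilibrium networks.

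## I. Introduction

This paper studies the recurrent neural network (RNN)
$$x_{t+1}=\Phi(Wx_t+Bu_t),\tag{1}$$
where $\Phi$ is the repeated ReLU and $W\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,g^2/n)$ entries. For large $n$, the spectral radius of $W$ is close to $g$ and its norm is close to $2g$. The question is which gains $g$ make the network forget its initial state. In reservoir computing this is the echo state property [2]. For constant inputs it is the well-posedness of a deep equilibrium model [3].

The predicted answer is $g<\sqrt2$. This constant comes from the variance calculation behind He initialization [4], and it also appears in dynamical mean-field theory [5], [6]. Dong et al. [7] derive it for the infinite-width kernel recursion associated with (1). They leave the passage to the actual network open and single out ReLU as a case requiring care. These calculations draw the initial state independently of $W$ and send the width to infinity before time. They therefore cannot exclude exceptional initial states, additional attractors, or inputs adapted to the weights.

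The available guarantees stop well short of the prediction. The condition $\|W\|<1$ from [2] gives $g<1/2$, which is also the range assumed in the training theory of ReLU equilibrium models in [8]. Scaled norm tests appear in [9], [10], and [10] shows that spectral radius below one is insufficient for general matrices. For random matrices with $g<1$, one step contracts any *fixed* pair of states with high probability [11]. Wainrib and Galtier [12] point out that this does not give a statement about all pairs. There is a further obstruction when $g>1$. The matrix $W$ is then unstable, so no argument based only on the slope bounds of the activation can succeed.

We describe the ReLU by its sign patterns, following Vahedi Noori, Hu, Dullerud, and Seiler [1]. They split the graph of the repeated ReLU into $2^n$ cones, one for each sign pattern, to obtain its complete set of quadratic constraints (QCs). They also observe that quadratic forms cannot separate this graph from its reflection through the origin. Two steps of our analysis of Gaussian vectors resemble these ideas. The first step gives a dissipation inequality that limits the patterns a trajectory can visit. The second shows that the remaining patterns retain half the energy of a Gaussian vector.

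The contributions are as follows.

1. We extend Gordon's comparison theorem to any fixed number of vectors multiplied by the same Gaussian matrix (Theorem 1).
2. We prove that $\sqrt2$ is the global stability threshold of (1), with matching exponential rates, for Gaussian input weights and input dimension up to a small multiple of $n$ (Theorem 2 and Corollary 2). For an activation with slopes $\alpha$ and $\beta$, the threshold is $\sqrt{2/(\alpha^2+\beta^2)}$.
3. Section V treats equilibrium networks and arbitrary weight sharing, including feedforward networks.

Section VI gives two examples. One shows that the input dimension must be restricted, and the other checks the sharpness of the comparison theorem.

## II. Background

### A. Notation

The Euclidean and operator norms are written $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For a vector $v$, let $v_+$ be its entrywise positive part and $v_I$ its restriction to an index set $I$. Let $\operatorname{sgn}(v)$ be the diagonal matrix of its signs, with zero counted as positive.

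A random matrix is called *standard* if its entries are independent $\mathcal N(0,1/n)$, whatever its shape. We use Gaussian concentration and the usual norm bounds for such matrices [13]. In particular, a standard $n\times N$ matrix with $N\le2n$ has norm at most $3$ except with exponentially small probability. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Random $o(1)$ terms tend to zero in probability.

### B. Sign Patterns for ReLU

Fix $\alpha\ne\beta$ with $\max(|\alpha|,|\beta|)=1$. Let $\phi(v)=\alpha v$ for $v<0$ and $\phi(v)=\beta v$ for $v\ge0$, and let $\Phi$ apply $\phi$ entrywise. ReLU is the case $(\alpha,\beta)=(0,1)$. Leaky ReLU and the absolute value are also included. Define
$$\sigma:=\sqrt{\tfrac{\alpha^2+\beta^2}{2}}\in[\tfrac1{\sqrt2},1],\qquad \Delta(D):=\tfrac{\alpha+\beta}{2}I+\tfrac{\beta-\alpha}{2}D .$$
As in [1], $\Phi$ is linear on each orthant. If $D=\operatorname{sgn}(v)$, then
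$$\Phi(v)=\Delta(D)v,\qquad \Delta(D)^2=\sigma^2I+\tfrac{\beta^2-\alpha^2}{2}D.\tag{2}$$
Along a trajectory of (1), set $D_t:=\operatorname{sgn}(Wx_t+Bu_t)$ and
$$\Pi_t:=\Delta(D_{t-1})W\cdots\Delta(D_0)W .$$

**Lemma 1.** *Fix the inputs and a time $t$. If $\|\Pi_t\|\le L$ for every initial state, then $x_0\mapsto x_t$ is $L$-Lipschitz.*

*Proof.* Let $x_0$ move along a segment. By induction, all preactivations are continuous and piecewise affine on it. Hence the segment splits into finitely many intervals on whose interiors $D_0,\dots,D_{t-1}$ are constant. On each interval, increments of $x_0$ are mapped to increments of $x_t$ by $\Pi_t$. Sum over the intervals. ∎

### C. Gaussian Averages

The next lemma collects the averages needed later. Define $\psi(\vartheta):=(\vartheta-\sin\vartheta)/(2\pi)$, which is strictly increasing on $[0,\pi]$ and vanishes at zero.

**Lemma 2.** *Fix $d\ge1$ and $\Lambda\ge1$, and let $J\in\mathbb R^{n\times d}$ be standard. For unit vectors $a,a'$, put $w=Ja$ and $w'=Ja'$, and let $\vartheta$ be the angle between $a$ and $-a'$. Uniformly in $a,a'$:*

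1. $J^\top J=I+o(1)$, $\ \|w_+\|^2=\frac12+o(1)$, *and* $\|\Phi(w)\|=\sigma+o(1)$.
2. $w'^\top\operatorname{sgn}(w)\,w'=o(1)$.
3. $\sum_i\min\{(w_i)_+,(w_i')_+\}^2=\psi(\vartheta)+o(1)$.
4. $\sum_i(w_i'^2-\Lambda^2w_i^2)_+\le2/\Lambda+o(1)$.

*Proof.* After squaring the norms, each quantity is an average of independent terms indexed by a compact parameter set. The terms have an integrable envelope and are almost surely continuous at each parameter value. The uniform law of large numbers [14, Lemma 2.4] therefore applies, and it remains to compute the means.

Items 1 and 2 follow from symmetry under a change of sign. For the others, write a standard planar Gaussian in polar coordinates, with radius $\varrho$ and $\mathbb E\varrho^2=2$. In item 3, both variables are positive on a wedge of angle $\vartheta$, and the mean is $\frac2\pi\int_0^{\vartheta/2}\sin^2\varphi\,d\varphi=\psi(\vartheta)$. In item 4, the integrand is at most $\varrho^2$. It vanishes outside a set of angles of probability $\frac2\pi\arcsin(1/\Lambda)\le1/\Lambda$. ∎

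Item 2 is the probabilistic form of the sign invariance observed in [1].

## III. A Comparison Theorem for Repeated Gaussian Matrices

### A. Comparison for Several Columns

Gordon's theorem [15], [16] replaces an equation $y=Ax$ by a condition on two Gaussian vectors. A version for several independent matrices is given in [17]. A trajectory of (1) instead gives several equations with the *same* matrix. The covariance inequality behind Gordon's theorem then fails, because the overlap $X^\top X'$ of two matrices need not be symmetric.

We repair this with a tool from spin glass theory. A small random perturbation of a Gibbs measure enforces the Ghirlanda–Guerra identities [18]. These imply Talagrand's positivity principle for scalar overlaps (see [19]), and Panchenko [20] showed that matrix overlaps become symmetric and positive semidefinite. The version needed here is proved in the Appendix.

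For $Z\in\mathbb R^{n\times m}$ and $M\in\mathbb R^{m\times m}$ with $n\ge m$, define
$$\mathsf d(Z,M):=\min\{\|Z-OM\|_F:\ O\in\mathbb R^{n\times m},\ O^\top O=I\}.$$

**Theorem 1.** *Given $m$, $K$ and $\iota>0$, there are $C,c>0$ with the following property. Let $m\le n\le N\le2n$. Let $A\in\mathbb R^{n\times N}$, $G\in\mathbb R^{n\times m}$ and $H\in\mathbb R^{N\times m}$ be independent and standard. Let $\mathcal P$ be a nonempty deterministic set of pairs $(X,Y)\in\mathbb R^{N\times m}\times\mathbb R^{n\times m}$ with $\|X\|_F,\|Y\|_F\le K$. Then, with probability at least $1-Ce^{-cn}$,*
$$\inf_{\mathcal P}\ \mathsf d\big(Y-G(X^\top X)^{1/2},\,H^\top X\big)\ \le\ \inf_{\mathcal P}\ \|Y-AX\|_F+\iota .\tag{3}$$

*Proof.* Let $\delta>0$ be small. All estimates below are uniform in $\mathcal P$ and $N$.

*Step 1: Discretization.* Divide $\mathcal P$ into a bounded number of classes so that, in each class, $(X^\top X)^{1/2}$ is within Frobenius distance $\delta$ of a fixed $Q^{1/2}\succ0$. By polar decomposition, a change of $X$ of size at most $\delta$ gives $X^\top X=Q$. Replace the modified class by a $\delta$-net $\Sigma$ of its own points, with $|\Sigma|\le e^{C_0n}$. When $\|A\|,\|G\|,\|H\|\le3$, these operations change both infima by $O(\delta)$.

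Set $f(Z,M):=(\mathsf d(Z,M)^2+\delta^2)^{1/2}$. For $\omega=(X,Y)\in\Sigma$ and $s\in[0,1]$, define
$$Z=Y-\sqrt{1-s}\,AX-\sqrt s\,GQ^{1/2},\qquad M=\sqrt s\,H^\top X,\qquad f_s(\omega):=f(Z,M).$$
The variable $\min_\Sigma f_s$ is an $O(n^{-1/2})$-Lipschitz function of independent $\mathcal N(0,1)$ variables. By Gaussian concentration, it suffices to prove for each class that
$$\mathbb E\min_\Sigma f_1\le\mathbb E\min_\Sigma f_0+3\delta+o(1).\tag{4}$$

*Step 2: Gradients of $f$.* The function $f$ is the minimum over $O$ of $(\|Z-OM\|_F^2+\delta^2)^{1/2}$. Hence it is $1$-Lipschitz in each argument, and $f-\|M\|_F^2/(2\delta)$ is concave in $M$. Almost everywhere, $f$ is differentiable and $M$ is invertible. At such a point, a minimizing $O$ gives
$$U:=\nabla_Zf=(Z-OM)/f,\qquad L:=\nabla_Mf=-O^\top U.$$
This $O$ maximizes $\langle O,ZM^\top\rangle$, so $(I-OO^\top)ZM^\top=0$. Since $M$ is invertible, $OO^\top U=U$. Therefore
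$$U^\top U=L^\top L,\qquad \|U\|_F=\|L\|_F\le1.\tag{5}$$

*Step 3: Interpolation.* Put $b:=C_0/\delta$. Let $\zeta$ be a random field on $\Sigma$, independent of $A,G,H$, to be chosen in Step 4. Define
$$F(s):=-\frac1{bn}\,\mathbb E\log\sum_{\omega\in\Sigma}\exp\big(-bnf_s(\omega)+\zeta(\omega)\big).$$
Let $\mu_s$ be the probability measure on $\Sigma$ proportional to the summands. Let $\mathbb E_s$ average over all random variables, including conditionally independent samples $\omega,\omega'$ from $\mu_s$. Primes denote quantities evaluated at $\omega'$, and $R:=X^\top X'$.

Corresponding rows of $Z$ and $Z'$ have cross-covariance $((1-s)R+sQ)/n$. Its derivative in $s$ is $(Q-R)/n$, which vanishes when $\omega=\omega'$. Corresponding rows of $M$ and $M'$ have cross-covariance $sR/n$. All other pairs of rows are independent. Gaussian interpolation gives
$$F(1)-F(0)\le\frac b2\int_0^1\mathbb E_s\Psi\,ds+\frac{m\operatorname{tr}Q}{2n\delta},\tag{6}$$
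where
$$\Psi:=\langle U^\top U',Q-R\rangle+\langle L^\top L',R\rangle-\tfrac12\langle L^\top L+L'^\top L',Q\rangle .$$

To justify (6), first replace $f$ by a smooth mollification. The Hessian of $f$ in $Z$ then has coefficient zero. Its Hessian in $M$ is at most $I/\delta$ and accounts for the last term of (6). Now remove the mollification at fixed $n$. The gradients are bounded and converge almost everywhere, and $(Z,M)$ has a density for $0<s<1$ because $Q\succ0$. Dominated convergence yields (6).

By (5), the matrix $\Omega:=\frac12(U^\top U+U'^\top U')$ also equals $\frac12(L^\top L+L'^\top L')$. Thus
$$\Psi=-\langle\Omega-U^\top U',\,Q-R\rangle-\langle\Omega-L^\top L',\,R\rangle .$$
The matrices $\Omega-U^\top U'$, $\Omega-L^\top L'$ and $Q-R$ have positive semidefinite symmetric parts. For example, the symmetric part of $Q-R$ is $\frac12(X-X')^\top(X-X')$. The first two matrices have Frobenius norm at most $2$.

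Let $\rho(R)$ be the Frobenius distance from $R$ to the symmetric positive semidefinite cone. The skew part of $R$ has norm at most $\rho(R)$. Each of the two terms in $\Psi$ is therefore at most $2\rho(R)$, and
$$\Psi\le4\rho(R).\tag{7}$$

*Step 4: Choice of the perturbation.* Lemma 4 in the Appendix provides, for any $\nu>0$, a field $\zeta$ such that
$$\mathbb E\max_\Sigma|\zeta|=o(n),\qquad \mathbb E_s\rho(R)\le(2+\operatorname{tr}Q)\nu+o(1),$$
uniformly in $s$. Choose $\nu$ with $2b(2+\operatorname{tr}Q)\nu\le\delta$. Then (6) and (7) give $F(1)\le F(0)+\delta+o(1)$. Finally,
$$|F(s)-\mathbb E\min_\Sigma f_s|\le C_0/b+o(1)=\delta+o(1).$$
This proves (4). ∎

### B. An Exclusion Principle

Write $X_j,Y_j$ for the columns of $X,Y$. Given $G$ and $H$, call $(X,Y)$ *$\iota$-admissible* if, for every $j$, there is $a_j\in\mathbb R^m$ with
$$\|a_j\|=\|X_j\|,\qquad \|Y_j-Ga_j\|\le\|H^\top X_j\|+\iota .\tag{8}$$
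Thus an output can depart from a Gaussian vector only as far as its input correlates with $H$.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal P$ be semialgebraic. Assume that, with probability at least $1/2$, it contains no $\iota$-admissible pair. Let $A^1,A^2,\dots$ be independent copies of $A$, and fix indices $\pi(1),\dots,\pi(m)$, with repetitions allowed. The probability that $\mathcal P$ contains a pair with $Y_j=A^{\pi(j)}X_j$ for all $j$ is at most $Ce^{-cn}$, where $C,c$ depend only on $m,K,\iota$.*

*Proof.* Group the columns by the value of $\pi$, say into $p$ groups, and split the columns of $G$ and $H$ in the same way. Let $\mathcal E_l$ be the event that some pair in $\mathcal P$ has each of its first $l$ groups admissible for the corresponding blocks of $G,H$, and satisfies the exact equations in the other groups.

Condition on all matrices except those belonging to group $l$. Apply Theorem 1, with tolerance $\iota/2$, to the group-$l$ parts of the pairs that meet the requirements on the other groups. If $\mathsf d(Z,M)\le\iota$, then $\|Z_j\|\le\|M_j\|+\iota$. Also, column $j$ of $(X^\top X)^{1/2}$ has norm $\|X_j\|$. Hence $\mathbb P(\mathcal E_{l-1}\setminus\mathcal E_l)\le Ce^{-cn}$.

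The events $\mathcal E_0$ and $\mathcal E_p$ are independent. Padding the vectors $a_j$ with zeros shows that $\mathbb P(\mathcal E_p)\le1/2$. Therefore $\mathbb P(\mathcal E_0)\le2mCe^{-cn}$. ∎

## IV. Stability Analysis of Random ReLU Networks

Let $B\in\mathbb R^{n\times k}$ have independent, identically distributed centered Gaussian entries, independent of $W$. The inputs range over all of $\mathbb R^k$, so we may rescale them to give $B$ the same entry variance as $W$. A centered Gaussian bias is a column of $B$ with a constant input. With $N=n+k$, the network becomes
$$x_{t+1}=g\,\Phi(A\xi_t),\qquad A:=\tfrac1g[\,W\ \ B\,],\qquad \xi_t:=(x_t,u_t),$$
where $A$ is standard.

### A. A Dissipation Inequality for Sign Patterns

Let $H_1$ consist of the first $n$ rows of $H$, and let $H_2$ consist of the remaining $k$ rows. Put $J:=[\,G\ \ H_1\,]$. For $y\in\mathbb R^n$, define
$$q(y):=\frac{\|H_1^\top\Phi(y)\|}{\|\Phi(y)\|},\qquad r(y):=\frac{q(y)}{\|\Phi(y)\|},$$
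with both set to zero if $\Phi(y)=0$. Also define
$$\vartheta(y):=\big|\arctan(\beta\, r(y))-\arctan(\alpha\, r(y))\big|,\qquad S(y,a):=\|y-Ga\|^2-q(y)^2 .$$
The quantity $q^2$ will be the storage function, and $S$ the amount dissipated in one step.

**Lemma 3.** *Fix $m$.*

*(a) Uniformly over $y\in\mathbb R^n$ and unit $a\in\mathbb R^m$, we have $S(y,a)\ge\psi(\vartheta(y))-o(1)$.*

*(b) For each $\eta\in(0,1)$ there is $\tau>0$, independent of $m$, such that w.h.p., for all such $y$ and $a$,*
$$S(y,a)\le\tau\quad\Longrightarrow\quad\|J^\top\operatorname{sgn}(y)J\|\le\eta^2 .$$

*Proof.* (a) Write $q,r,\vartheta$ for the values at $y$, and put $\gamma=Ga$. Choose a unit vector $\tilde a$ so that $h=H_1\tilde a$ satisfies $h^\top\Phi(y)=\|H_1^\top\Phi(y)\|$. Then
$$\|r\Phi(y)-h\|^2=\|h\|^2-q^2.\tag{9}$$

The graph of $r\phi$ consists of two rays, with unit directions
$$v^{+}=\frac{(1,r\beta)}{\sqrt{1+r^2\beta^2}},\qquad v^{-}=-\frac{(1,r\alpha)}{\sqrt{1+r^2\alpha^2}} .$$
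The sign of $y_i$ selects the ray containing $(y_i,r\phi(y_i))$. Let $w^\pm:=v_1^\pm\gamma+v_2^\pm h$. Then $w^\pm=Ja^\pm$ for unit vectors $a^\pm$, and the angle between $a^+$ and $-a^-$ is $\vartheta$.

The squared distance from $(\gamma_i,h_i)$ to the ray with direction $v^\pm$ is $\gamma_i^2+h_i^2-(w_i^\pm)_+^2$. Summing over the selected rays gives
$$\|y-\gamma\|^2+\|r\Phi(y)-h\|^2\ge\|\gamma\|^2+\|h\|^2-\|(w^+)_+\|^2-\|(w^-)_+\|^2+E,$$
where $E$ collects the contributions of the rays that were not selected:
$$E:=\sum_{y_i<0}(w_i^+)_+^2+\sum_{y_i\ge0}(w_i^-)_+^2 .$$
By item 1 of Lemma 2, the two subtracted terms cancel $\|\gamma\|^2$ up to $o(1)$. Combining this with (9) gives
$$S(y,a)\ge E-o(1).\tag{10}$$
Whatever the sign pattern, $E\ge\sum_i\min\{(w_i^+)_+,(w_i^-)_+\}^2$. Item 3 of Lemma 2 completes (a).

(b) Suppose $S(y,a)\le\tau$. By (a) and (10), w.h.p. both $E$ and $\psi(\vartheta)$ are at most $2\tau$. Let $I$ be the set of indices where $\operatorname{sgn}(y)$ and $\operatorname{sgn}(w^+)$ differ.

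If $i\in I$ and $y_i<0$, then $|w_i^+|=(w_i^+)_+$. If $i\in I$ and $y_i\ge0$, then $|w_i^+|\le(w_i^-)_++|w_i^++w_i^-|$. Using $\|J\|\le2$, we obtain
$$\|w_I^+\|\le\sqrt E+\|w^++w^-\|\le\sqrt{2\tau}+2\psi^{-1}(2\tau)=:e(\tau),$$
and $e(\tau)\to0$ as $\tau\to0$.

Let $w'=Ja'$ for any unit $a'$. Items 2 and 4 of Lemma 2 give
$$|w'^\top\operatorname{sgn}(y)w'|\le o(1)+2\|w_I'\|^2\le2\Lambda^2e(\tau)^2+4/\Lambda+o(1).$$
Take $\Lambda=12/\eta^2$, and then take $\tau$ with $2\Lambda^2e(\tau)^2\le\eta^2/3$. The claim follows because $J^\top\operatorname{sgn}(y)J$ is symmetric. ∎

In the language of [21], each ray has statistical dimension $1/2$. The cancellation in (10) occurs because the graph has exactly two rays.

### B. The Stability Threshold

**Theorem 2.** *Let $0<\varepsilon<\sigma/2$. There are $C,c,\kappa,T_*>0$, depending only on $\alpha,\beta,\varepsilon$, such that the following holds for every $g>0$ and $k\le\kappa n$. Statements (a) and (b) hold with probability at least $1-Ce^{-cn}$.*

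*(a) For every input sequence, all initial states $x_0,x_0'$, and all $t\ge0$,*
$$\|x_t-x_t'\|\le C\,\big(g(\sigma+\varepsilon)\big)^t\,\|x_0-x_0'\|.\tag{11}$$
*Moreover, $\|\Pi_t\|\le C(g(\sigma+\varepsilon))^t$ along every trajectory on which $\xi_t$ never vanishes.*

*(b) Suppose $\alpha\beta\le0$, as for ReLU. For every input sequence, every initial state, and all $t\ge T_*$,*
$$g(\sigma-\varepsilon)\|\xi_t\|\le\|x_{t+1}\|\le g(\sigma+\varepsilon)\|\xi_t\| .\tag{12}$$

*(c) For any $\alpha\ne\beta$, fix a deterministic $x_0\neq0$ and use zero input. Then w.h.p. (12) holds for all $t\ge0$.*

*Proof.* We may assume $k\ge1$ by adding an unused input. It suffices to treat input sequences with no zero term in (11), and trajectories with no zero $\xi_t$ in (12). The general statements follow by perturbing the inputs and passing to the limit. We work on the event $\|A\|\le3$.

*Step 1: Dissipation along a window.* A *window of length $T$* is a list of vectors $\hat\xi_t\in\mathbb R^N$ and $y_t\in\mathbb R^n$, for $0\le t<T$, such that:

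- $\|\hat\xi_t\|=1$ and $\|y_t\|\le3$;
- for $t\geq1$, the first $n$ entries of $\hat\xi_t$ form a multiple of $\Phi(y_{t-1})$.

This definition does not involve $A$. By positive homogeneity, any $T$ consecutive steps of a trajectory give a window with $\hat\xi_t=\xi_t/\|\xi_t\|$ and $y_t=A\hat\xi_t$.

Suppose the vectors $(\hat\xi_t,y_t)$ of a window are among the columns of an $\iota$-admissible pair, with $\iota\le1$. W.h.p., $\|H\|\le2$ and $\|H_2\|^2\le2\kappa$. Put $q_0:=2$ and $q_{t+1}:=q(y_t)$. The Cauchy–Schwarz inequality gives $\|H^\top\hat\xi_t\|^2\le q_t^2+2\kappa$. By (8), there are unit vectors $a_t$ with
$$\|y_t-Ga_t\|^2\le q_t^2+2\kappa+5\iota.\tag{13}$$
Write $S_t:=S(y_t,a_t)$. By Lemma 3(a), w.h.p. every such window satisfies
$$\psi(\vartheta(y_t))-\iota\ \le\ S_t\ \le\ q_t^2-q_{t+1}^2+2\kappa+5\iota.\tag{14}$$

*Step 2: Proof of (a).* Put $\eta=\varepsilon/4$ and $\lambda=\sigma+3\eta$. Take $\tau$ from Lemma 3(b), and put $C_1=(13/\eta)^{5/\tau}$. Since $\tau$ does not depend on $m$, we can choose $T$ so that
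$$4C_1\lambda^T<\eta(\sigma+\varepsilon)^T.\tag{15}$$
Then choose $\kappa,\iota\le1/(8T)$ with $2\iota\sum_{j<T}\lambda^j\le\lambda^T$.

Let $m=2T$. Define $\mathcal P$ as the set of pairs $(X,Y)$ with corresponding columns $(\hat\xi_t,y_t)$ and $((d_t,0),e_t)$, for $0\le t<T$. The first family must be a window. The second must satisfy
$$\|d_0\|=1,\qquad\|e_t\|\le3\|d_t\|,\qquad d_{t+1}=\Delta_te_t,\qquad\|d_T\|\ge(\sigma+\varepsilon)^T,$$
where $\Delta_t:=\Delta(\operatorname{sgn}y_t)$. This set is bounded and semialgebraic. We show that w.h.p. it contains no $\iota$-admissible pair.

Consider such a pair. The numbers $S_t+\iota$ are nonnegative by (14), and their sum is at most $4+T(2\kappa+6\iota)\le5$. Hence at most $5/\tau$ steps have $S_t>\tau$. This bound is independent of $T$.

At a step with $S_t\le\tau$, Lemma 3(b), equation (2), and $J^\top J=I+o(1)$ give
$$\|\Delta_tJ\|\le\sigma+\eta,\qquad\|H_1^\top\Delta_tG\|\le2\eta^2 .$$
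Let $z_t:=\|H_1^\top d_t\|$. By (8), $e_t$ lies within $z_t+\iota$ of a vector $Ga$ with $\|a\|=\|d_t\|$. Therefore
$$\|d_{t+1}\|\le(\sigma+\eta)\|d_t\|+z_t+\iota,\qquad z_{t+1}\le2\eta^2\|d_t\|+(\sigma+\eta)(z_t+\iota).$$
Thus $V_t:=\eta\|d_t\|+z_t$ satisfies $V_{t+1}\le\lambda V_t+2\iota$.

At any other step, use the crude bound
$$V_{t+1}\le3\|d_{t+1}\|\le9\|d_t\|\le(13/\eta)\lambda V_t.$$
Since $V_0\le3$, we conclude that
$$\eta\|d_T\|\le V_T\le C_1\Big(3\lambda^T+2\iota\sum_{j<T}\lambda^j\Big)\le4C_1\lambda^T .$$
This contradicts (15).

By Corollary 1, except with exponentially small probability, $\mathcal P$ contains no pair with $Y=AX$. A trajectory with $\|\Pi_T\|\ge(g(\sigma+\varepsilon))^T$ would supply such a pair: take $d_0$ to be a top right singular vector of $\Pi_T$, and $e_t=Wd_t/g$. Hence every block of $T$ consecutive factors has norm below $(g(\sigma+\varepsilon))^T$.

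Splitting $\Pi_t$ into blocks gives the stated bound with constant $(3/\sigma)^T$. Lemma 1 then gives (11).

*Step 3: Proof of (b).* Consider vectors $y$ with $\|y\|\le3$ and $\varepsilon/2<q(y)\le2$. If $\alpha\beta>0$, assume also that $\|\Phi(y)\|\ge\sigma/2$. There is a constant $c_1>0$ such that $\psi(\vartheta(y))\ge2c_1$ for all these $y$. Indeed, $r(y)\ge\varepsilon/6$. If $\alpha\beta\le0$, the angle is positive and increasing in $r$. If $\alpha\beta>0$, then $r(y)\le4/\sigma$, and the angle is positive and continuous on the resulting compact interval.

Put $T_*=\lceil4/c_1\rceil$. Decrease $\kappa$ and $\iota$ so that $2\kappa+6\iota\le\min(c_1,\varepsilon^2/4)$. Let $\mathcal P'$ be the set of windows of length $T_*+1$ with
$$\big|\,\|\Phi(y_{T_*})\|-\sigma\,\big|>\varepsilon .$$
If $\alpha\beta>0$, require in addition that $\|\Phi(y_t)\|\ge\sigma/2$ for $t<T_*$.

For an admissible member of $\mathcal P'$, (14) shows that each $t<T_*$ satisfies
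$$q_{t+1}\le\varepsilon/2\qquad\text{or}\qquad q_{t+1}^2\le q_t^2-c_1.$$
Hence $q_{T_*}\le\varepsilon/2$, and (13) gives $\|y_{T_*}-Ga_{T_*}\|\le\varepsilon/\sqrt2$. But $\Phi$ is $1$-Lipschitz and $\|\Phi(Ga_{T_*})\|=\sigma+o(1)$, which is a contradiction.

By Corollary 1, except with exponentially small probability, no window of a trajectory belongs to $\mathcal P'$. Since $\|x_{t+1}\|=g\|\xi_t\|\,\|\Phi(y_t)\|$, this proves (b).

*Step 4: Proof of (c).* We use sequential Gaussian conditioning, as in [22]. Apply Gram–Schmidt to $x_0,\dots,x_{T_*-1}$, inserting a new orthogonal direction by a fixed rule whenever a state adds none. This gives orthonormal vectors $f_0,\dots,f_{T_*-1}$, where $f_j$ is determined by $Wf_0,\dots,Wf_{j-1}$. Consequently, the vectors $Wf_j/g$ are the columns of a standard matrix.

Item 1 of Lemma 2 now gives (12) for all $t<T_*$, w.h.p. If (12) holds at $T_*$ consecutive times, then $\|\Phi(y_t)\|\ge\sigma-\varepsilon\ge\sigma/2$ at those times. Step 3 gives (12) at the next time, and induction completes the proof. ∎

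Parts (a) and (c) identify $g=1/\sigma$ as the stability threshold for every pair of slopes. For leaky ReLU, this is again the gain prescribed in [4].

### C. Echo States and Performance

**Corollary 2.** *Let $\Phi$ be the ReLU and let $g\ne\sqrt2$. There are $C,c,\kappa>0$, depending only on $g$, such that the following holds for $k\le\kappa n$ with probability at least $1-Ce^{-cn}$.*

*(a) Suppose $g<\sqrt2$. Every bounded input on $t\le0$ admits exactly one bounded trajectory on $t\le0$. Moreover, adding any disturbance sequence $p_t\in\mathbb R^n$ to the preactivations of any trajectory on $t\ge0$ changes that trajectory by at most $C\|p\|_{\ell_2}$ in the $\ell_2$ norm.*

*(b) Suppose $g>\sqrt2$. There is $T_*$, depending only on $g$, such that every trajectory with $\xi_t\ne0$ for some $t\ge T_*$ diverges at least exponentially.*

*Proof.* (a) Choose $\varepsilon$ with $\lambda:=g(\sigma+\varepsilon)<1$. Start the network from zero at times $-s$ and $-s-1$. By (11), the resulting states at time $t\ge-s$ differ by at most $C\lambda^{t+s}\sup_j\|Bu_j\|$. Letting $s\to\infty$ gives a bounded trajectory, and (11) gives uniqueness.

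For the second claim, switch on the disturbances one at a time, in chronological order. By (11), the total change at time $t$ is at most $C\sum_{s<t}\lambda^{t-1-s}\|p_s\|$. Young's convolution inequality gives the gain bound $C/(1-\lambda)$.

(b) Choose $\varepsilon$ with $g(\sigma-\varepsilon)>1$, and iterate (12) using $\|\xi_t\|\ge\|x_t\|$. ∎

Part (b) includes inputs chosen with full knowledge of the weights and the state. Above the threshold, feedback through $B$ therefore cannot rescue a trajectory that has survived the initial steps.

## V. Related Extensions

### A. Equilibrium Networks

A ReLU equilibrium network maps $u$ to a solution of
$$x=\Phi(Wx+Bu).\tag{16}$$
Implicit differentiation requires the inverse of $I-\Delta(D)W$, where $D$ is the sign pattern at the solution [3].

**Corollary 3.** *Under the assumptions of Corollary 2, the following holds with probability at least $1-Ce^{-cn}$.*

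*(a) If $g<\sqrt2$, then (16) has a unique solution for every $u$. Fixed-point iteration converges to it from every starting point, at a linear rate independent of $n$. For $u\ne0$, we have $\|(I-\Delta(D)W)^{-1}\|\le C$.*

*(b) If $g>\sqrt2$, then (16) has no solution for any $u\ne0$.*

*Proof.* (a) By (11), a fixed power of the iteration map is a contraction. This gives existence, uniqueness and convergence. Along the constant trajectory, $\Pi_t=(\Delta(D)W)^t$, so Theorem 2(a) bounds the Neumann series.

(b) A solution would be a bounded trajectory with $\xi_t\ne0$, contrary to Corollary 2(b). ∎

### B. Arbitrary Weight Sharing

Let $(W^i,B^i)$, for $i=1,\dots,p$, be independent copies of $(W,B)$. Given a schedule $\pi$ with values in $\{1,\dots,p\}$, consider
$$x_{t+1}=\Phi\big(W^{\pi(t)}x_t+B^{\pi(t)}u_t\big).\tag{17}$$

**Theorem 3.** *There is $c'>0$, depending only on $\alpha,\beta,\varepsilon$, with the following property. If $p\le e^{c'n}$ and $k\le\kappa n$, then parts (a) and (b) of Theorem 2 hold for (17), simultaneously for all schedules, with probability at least $1-Ce^{-c'n}$.*

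*Proof.* The sets $\mathcal P$ and $\mathcal P'$ do not involve the weights, and Corollary 1 permits any assignment of matrices to columns. For a fixed schedule within a window, Steps 2 and 3 therefore fail with probability at most $Ce^{-cn}$. There are at most $p^T+p^{T_*+1}$ such schedules. Take a union bound over them and over the $p$ norm conditions, with $c'$ sufficiently small. ∎

In particular, consider a feedforward ReLU network of depth $L\le e^{c'n}$ with He initialization and zero or centered Gaussian biases. Its global Lipschitz constant on $\mathbb R^n$ is at most $C_\varepsilon(1+\varepsilon)^L$, whereas the product of its layer norms grows at rate about $2\sqrt2$ per layer. Finer estimates are known for networks much wider than their input [23]. Here the input dimension equals the width.

## VI. Examples

### A. Inputs of Full Dimension

Let $\Phi$ be the ReLU, with $k=n$ and $g>1$. Almost surely $B$ is invertible, so there is a constant input with $Bu=(I-W)\mathbf 1$. Then $\mathbf 1$ is an equilibrium, and deviations near it evolve by the matrix $W$. By the circular law [24], this equilibrium is unstable w.h.p.

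Some restriction on $k$ is therefore necessary in Theorem 2. The example also limits any incremental stability certificate that is independent of the bias. This includes certificates built from the complete set of incremental QCs in [1]. Such certificates cannot pass $g=1$, so reaching $\sqrt2$ requires information about which patterns are visited.

### B. Sharpness of the Comparison Theorem

Take $N=n$ and consider $Y_1=AX_1$, $X_2=Y_1$ and $Y_2=AX_2$, with $\|X_1\|=1$. We suppress errors that vanish as $n\to\infty$ and $\iota\to0$.

Admissibility gives $Y_1=Ga_1+z$ with $\|z\|\le1$. Put $s=z^\top Ga_1$. Then $\|X_2\|\le\sqrt{2+2s}$ and $\|H^\top X_2\|\le\sqrt{1-s^2}$. Hence
$$\|Y_2\|\le\max_{|s|\le1}\big(\sqrt{2+2s}+\sqrt{1-s^2}\big)=\tfrac{3\sqrt3}{2}.$$
This equals $\sqrt{27/4}$, the edge of the limiting singular value distribution of $A^2$ [25]. The comparison loses nothing in this example.

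## VII. Conclusions

The gain of He initialization is the exact threshold for global incremental stability of Gaussian ReLU networks with inputs of small relative dimension. It is also the threshold for well-posedness of the associated equilibrium networks. The sign-pattern decomposition explains the constant: unbalanced patterns consume a bounded storage, and balanced patterns act with the root mean square slope of the activation. The results do not cover the critical gain itself, non-Gaussian weights, or biases with nonzero mean. The dependence of the threshold on a fixed ratio $k/n$ also remains open.

## Appendix

### A. Positivity of Matrix Overlaps

We use the notation from the proof of Theorem 1. The argument adapts the proof of the positivity principle in [19].

**Lemma 4.** *For each $\nu>0$, there is a random field $\zeta$ on $\Sigma$, independent of $A,G,H$ and not depending on $s$, such that*
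$$\mathbb E\max_\Sigma|\zeta|=O(n^{5/6}),\qquad\mathbb E_s\rho(X^\top X')\le(2+\operatorname{tr}Q)\nu+o(1).$$
*The estimates are uniform in $s$ and $\Sigma$, for fixed $Q,b,C_0,\nu$.*

*Proof.* *Step 1: Large families contain a nearly positive overlap.* We claim that there is $\ell_0\ge2$, depending only on $Q$ and $\nu$, such that any $\ell_0$ matrices with Gram matrix $Q$ include a pair with $\rho(X^\top X')<\nu$.

Number the matrices $X^1,X^2,\dots$. Partition the possible overlaps into finitely many cells of diameter $\delta'$, and color each pair $i<j$ by the cell of $(X^i)^\top X^j$. For large $\ell_0$, Ramsey's theorem gives a monochromatic set of $2p$ indices. Let $R_0$ be one of its overlaps. Let $\bar X$ and $\bar X'$ be the averages over its first and last $p$ members. Then
$$\|\bar X^\top\bar X'-R_0\|_F\le\delta',\qquad\|\bar X-\bar X'\|_F^2\le4\sqrt m\,\delta'+4\operatorname{tr}Q/p .$$
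The second bound holds because all inner products between distinct members are within $\sqrt m\,\delta'$ of $\operatorname{tr}R_0$. For small $\delta'$ and large $p$, the matrix $R_0$ is at distance less than $\nu$ from $\bar X^\top\bar X\succeq0$. This proves the claim.

*Step 2: Definition of the field.* Put $\nu_\ell=\nu(1+1/\ell)$. For $1\le\ell<\ell_0$, let $\chi_\ell(R)\in[0,1]$ be a continuous function of $\rho(R)$ that equals $1$ when $\rho(R)\le\nu_{\ell+1}$ and $0$ when $\rho(R)\ge\nu_\ell$.

Consider the kernels
$$v^\top Rv=(Xv)^\top(X'v),\qquad\|R\|_F^2=\langle XX^\top,X'X'^\top\rangle,$$
where $v$ ranges over the standard basis vectors and their pairwise sums. They are positive semidefinite and constant on the diagonal of $\Sigma\times\Sigma$, and so are their products. They determine the symmetric part of $R$ and the norm of its skew part. Hence $\rho(R)$ is a continuous function of them.

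By the Weierstrass theorem, each $\chi_\ell$ is uniformly within $\delta'':=\nu^{\ell_0-1}/\ell_0^2$ of a linear combination of finitely many such products $\mathsf k_j$. The products and coefficients do not depend on $n$.

Let $\zeta_j$ be independent centered Gaussian fields with covariances $\mathsf k_j$. Let $\theta_j$ be independent and uniform on $[1,2]$. Define
$$\zeta:=n^{1/3}\sum_j\theta_j\zeta_j .$$
Since $|\Sigma|\le e^{C_0n}$, we have $\mathbb E\max_\Sigma|\zeta|=O(n^{5/6})$.

*Step 3: Concentration of the fields.* Let $\omega^1,\omega^2,\dots$ be conditionally independent samples from $\mu_s$, with overlaps $R_{ii'}$. Write $\mathbf E$ and $\mathbf P$ for expectation and probability given $\theta$. We claim that
$$\int n^{-1/3}\,\mathbf E\big|\zeta_j(\omega^1)-\mathbf E\zeta_j(\omega^1)\big|\,d\theta=o(1).\tag{18}$$

Regard
$$\varphi:=n^{-2/3}\log\sum_\omega e^{-bnf_s(\omega)+\zeta(\omega)}$$
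as a function of $\theta_j\in[0,3]$, and put $\bar\varphi=\mathbf E\varphi$. The function $\varphi$ is convex. Its first derivative is $n^{-1/3}$ times the $\mu_s$-mean of $\zeta_j$, and its second derivative is the $\mu_s$-variance of $\zeta_j$.

Gaussian integration by parts gives
$$\bar\varphi'=\theta_j\big(\mathsf k_j(Q)-\mathbf E\,\mathsf k_j(R_{12})\big)=O(1).$$
Thus $\int_1^2\bar\varphi''\,d\theta_j=O(1)$. Fluctuations about the $\mu_s$-mean therefore contribute $O(n^{-1/3})$ to (18).

The logarithm in $\varphi$ is an $O(\sqrt n)$-Lipschitz function of independent $\mathcal N(0,1)$ variables. Hence $\mathbf E|\varphi-\bar\varphi|=O(n^{-1/6})$. By convexity, for $0<h\le1$,
$$\mathbf E|\varphi'-\bar\varphi'|(\theta_j)\le\bar\varphi'(\theta_j+h)-\bar\varphi'(\theta_j-h)+O(n^{-1/6}/h).$$
The integral of the right side over $[1,2]$ is $O(h+n^{-1/6}/h)$. Taking $h=n^{-1/12}$ proves (18).

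*Step 4: The Ghirlanda–Guerra identities.* Let $\Gamma$ be an event determined by $\omega^1,\dots,\omega^\ell$. Integration by parts gives
$$\mathbf E\big[1_\Gamma\zeta_j(\omega^1)\big]=n^{1/3}\theta_j\,\mathbf E\Big[1_\Gamma\Big(\sum_{i=1}^\ell\mathsf k_j(R_{1i})-\ell\,\mathsf k_j(R_{1,\ell+1})\Big)\Big].$$
Subtract $\mathbf P(\Gamma)\,\mathbf E\zeta_j(\omega^1)$, divide by $n^{1/3}\theta_j$, and apply (18). Taking the linear combination that approximates $\chi_\ell$ yields
$$\ell\,\mathbf E[1_\Gamma\chi_\ell(R_{1,\ell+1})]\le\mathbf P(\Gamma)\,\mathbf E\chi_\ell(R_{12})+\sum_{i=2}^\ell\mathbf E[1_\Gamma\chi_\ell(R_{1i})]+\epsilon_\ell(\theta),\tag{19}$$
where $\epsilon_\ell\ge0$ and $\int\epsilon_\ell\,d\theta\le2\ell\delta''+o(1)$.

*Step 5: Conclusion.* Put $p_\theta:=\mathbf P(\rho(R_{12})\ge2\nu)$. Let $\Gamma_\ell$ be the event that all pairs among the first $\ell$ samples have $\rho\ge\nu_\ell$. This event is invariant under permutations of the samples, because $\rho(R^\top)=\rho(R)$.

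With $\Gamma=\Gamma_\ell$, the sum in (19) vanishes, and $\mathbf E\chi_\ell(R_{12})\le1-p_\theta$. A union bound and exchangeability give
$$\mathbf P(\Gamma_{\ell+1})\ge\mathbf P(\Gamma_\ell)-\ell\,\mathbf E[1_{\Gamma_\ell}\chi_\ell(R_{1,\ell+1})]\ge p_\theta\,\mathbf P(\Gamma_\ell)-\epsilon_\ell(\theta).$$
Now $\mathbf P(\Gamma_1)=1$, while $\Gamma_{\ell_0}$ is empty by Step 1. Hence $p_\theta^{\ell_0-1}\le\sum_{\ell<\ell_0}\epsilon_\ell(\theta)$.

Jensen's inequality and the choice of $\delta''$ give $\int p_\theta\,d\theta\le\nu+o(1)$. Finally, $\rho(R)\le\|R\|_F\le\operatorname{tr}Q$, so
$$\mathbb E_s\rho(R)\le2\nu+\nu\operatorname{tr}Q+o(1).\qquad∎$$
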